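# On the Convergence of Alternating Minimization without Block Lipschitz Constants: Exact Rates and Farey Fractions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the alternating minimization (AM) method for convex problems whose variables are split into $p$ blocks. For two blocks, Beck showed that an $O(1/k)$ rate survives when one of the block Lipschitz constants is infinite. We ask what happens when all of them may be infinite, and only the coupling between different blocks is bounded. We prove that the worst-case error after $k$ iterations is of exact order $k^{-1/m}$, where $m$ is the largest integer with $\varphi(1)+\cdots+\varphi(m)<p$ and $\varphi$ is Euler's totient function. The rate is thus $1/k$ for two blocks and $1/\sqrt k$ for three or four, and $m\sim\pi\sqrt{p/3}$ as $p\to\infty$. Both bounds come from the recursion that generates the Farey fractions. Finally, we show that any fixed under-relaxation, or a random choice of blocks, restores the $O(1/k)$ rate for every $p$.

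## 1 Introduction and Problem Formulation

Our subject is the problem

$$\min_{\mathbf x=(\mathbf x_1,\dots,\mathbf x_p)}\Big\{H(\mathbf x)\equiv f(\mathbf x)+\sum_{i=1}^p g_i(\mathbf x_i)\Big\},\tag{1.1}$$

where $p\ge2$, $\mathbf x_i\in\mathbb R^{n_i}$, and the following properties hold.

**[A]** Each $g_i:\mathbb R^{n_i}\to(-\infty,\infty]$ is closed, proper and convex.

**[B]** The function $f$ is continuously differentiable over $\operatorname{dom}H=\prod_i\operatorname{dom}g_i$, and $H$ is convex.

The function $f$ itself need not be convex. Norms are Euclidean, and $\nabla_i f$ is the partial gradient with respect to block $i$. The only quantitative assumption concerns pairs of *different* blocks.

**[C]** For $i\ne j$ there are finite *coupling constants* $L_{ij}=L_{ji}$ such that
$$\|\nabla_i f(\mathbf x)-\nabla_i f(\mathbf x')\|\le L_{ij}\|\mathbf x_j-\mathbf x_j'\|$$
whenever $\mathbf x,\mathbf x'\in\operatorname{dom}H$ differ only in block $j$.

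Nothing is assumed about the *block Lipschitz constant* $L_i$, that is, the Lipschitz constant of $\nabla_i f$ with respect to $\mathbf x_i$. For example, $|x_1x_2|^{3/2}+2(x_1^2+x_2^2)$ is convex on $[-1,1]^2$ with $L_{12}=9/4$. It has $L_1=L_2=\infty$, whichever separable terms are moved into $g_1$ and $g_2$.

The method under study is the following.

> **The Alternating Minimization Method**
>
> **Initialization:** $\mathbf x^0\in\operatorname{dom}H$.
>
> **General Step** ($k=0,1,\dots$): Set $\mathbf x^{k,0}=\mathbf x^k$. For $i=1,\dots,p$, let $\mathbf x^{k,i}$ minimize $H$ over the points that agree with $\mathbf x^{k,i-1}$ outside block $i$. Set $\mathbf x^{k+1}=\mathbf x^{k,p}$.

One more assumption ensures that all the minima are attained.

**[D]** The level set $S=\{\mathbf x:H(\mathbf x)\le H(\mathbf x^0)\}$ is compact.

We fix an optimal solution $\mathbf x^*$, with value $H^*$, and put $\Delta_k=H(\mathbf x^k)-H^*$. Let $S_i$ be the projection of $S$ onto block $i$, let $R_i$ be its diameter, and set

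$$\Gamma=\sum_{i<j}L_{ij}R_iR_j .$$

For two blocks and convex $f$, an $O(1/k)$ rate governed by $\min\{L_1,L_2\}$ was proved by Beck and Tetruashvili [2] for smooth unconstrained problems, and by Beck [1] for the composite model, where $L_2=\infty$ is allowed. Both [3] refined these estimates and extended them to Banach spaces. For $p$ blocks, Hong, Wang, Razaviyayn and Luo [8] obtained an $O(1/k)$ rate when the whole gradient is Lipschitz; see [9] for worst-case studies under block smoothness. Diakonikolas and Orecchia [6] removed the dependence on the largest $L_i$ by a randomized method.

Bounds on the interaction between subspaces are standard for subspace correction methods. There they are combined with smoothness and uniform convexity [14], or with a quadratic smooth part [11]. Rates free of Lipschitz constants are known for two blocks under a structural inequality, the five-point property [4, 10].

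The AM method never uses the constants $L_i$, and by [1] one of them can be dispensed with. It is natural to ask whether all of them can: *what rate does the coupling alone guarantee?* To our knowledge this question has not been considered. To state the answer, let $\Phi(M)=\varphi(1)+\dots+\varphi(M)$, and define $m=m(p)$ by

$$\Phi(m)<p\le\Phi(m+1).\tag{1.2}$$

| $p$ | 2 | 3–4 | 5–6 | 7–10 | 11–12 | 13–18 | 19–22 |
|---|---|---|---|---|---|---|---|
| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |

Since $\Phi(M)\sim3M^2/\pi^2$ [7], we have $m\sim\pi\sqrt{p/3}$.

In Section 3 we prove that $\Delta_k\le16\,\Gamma k^{-1/m}$. In Section 4 we show that, for every $p$, this estimate is attained up to a factor depending only on $p$. In Section 5 we prove $O(1/k)$ rates for the under-relaxed and randomized variants. For quadratic problems, the cyclic order is known to lose a factor polynomial in the number of blocks against the random order [13]. Under [A]–[D] it loses in the exponent as soon as $p\ge3$.

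## 2 Mathematical Preliminaries

### 2.1 The coupling lemma

The following inequality takes the place of the block descent lemma.

**Lemma 2.1.** *Let $\mathbf u,\mathbf v$ be supported on disjoint sets of blocks $I,J$, and let $\mathbf x,\mathbf x+\mathbf u,\mathbf x+\mathbf v\in\operatorname{dom}H$. Then*

$$|H(\mathbf x+\mathbf u+\mathbf v)-H(\mathbf x+\mathbf u)-H(\mathbf x+\mathbf v)+H(\mathbf x)|\le\sum_{i\in I,\,j\in J}L_{ij}\|\mathbf u_i\|\|\mathbf v_j\|.$$

*Proof.* The terms $g_i$ cancel, leaving $\int_0^1\langle\nabla f(\mathbf x+\mathbf v+\theta\mathbf u)-\nabla f(\mathbf x+\theta\mathbf u),\mathbf u\rangle\,d\theta$. Apply [C], adding the blocks of $\mathbf v$ one at a time. □

Let $\mathbf u^{[i]}$ equal $\mathbf u$ in block $i$ and zero elsewhere. For $\mathbf x,\mathbf x+\mathbf u\in\operatorname{dom}H$, repeated use of the lemma gives

$$H(\mathbf x+\mathbf u)-H(\mathbf x)\ge\sum_i\big[H(\mathbf x+\mathbf u^{[i]})-H(\mathbf x)\big]-\sum_{i<j}L_{ij}\|\mathbf u_i\|\|\mathbf u_j\|.\tag{2.1}$$

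### 2.2 The Farey recursion

For integers $1\le s\le t\le M$, define

$$N_M(s,t)=\begin{cases}1,&s+t>M,\\ N_M(s,s+t)+N_M(t,s+t),&s+t\le M.\end{cases}\tag{2.2}$$

This is the recursion by which the Farey fractions of order $M$ are generated: between neighbors with denominators $s$ and $t$, one inserts a fraction with denominator $s+t$. The following count is classical [7].

**Lemma 2.2.** $N_M(1,1)=\Phi(M)$.

*Proof.* The case $M=1$ is clear. For $M\ge2$, $N_M(1,1)$ counts the leaves of a binary tree whose root has two children, both labeled $(1,2)$. By the subtractive Euclidean algorithm, the labels in each of the two subtrees are the coprime pairs $s<t\le M$, each occurring once. For $q\ge3$ there are $\varphi(q)/2$ coprime pairs $s<t$ with sum $q$. Hence the tree has $1+\sum_{q=3}^M\varphi(q)$ internal nodes, and it has one more leaf than that. □

### 2.3 The smoothed minimum

We use the standard regularization of the minimum by convolution (see [5, Chapter I] for the maximum). Let $\zeta_1,\zeta_2,\dots$ be independent random variables with a fixed even $C^\infty$ density supported on $[-\frac12,\frac12]$. For $T>0$, put

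$$\operatorname{smin}_T(a_1,\dots,a_l)=\mathbb E\min_e\,(a_e+T\zeta_e),\qquad \operatorname{smax}_T(\mathbf a)=-\operatorname{smin}_T(-\mathbf a).$$

The following properties are immediate from the definition.

- The function $\operatorname{smin}_T$ is $C^\infty$ and concave. Its gradient is a probability vector, and its second derivatives are $O(1/T)$.
- Its value lies in $[\min_e a_e-T/2,\ \min_e a_e]$.
- An argument that exceeds the minimum by at least $T$ can be deleted. If only one argument remains, the value equals that argument.

Consequently, if $\psi_1,\dots,\psi_l$ are smooth and concave, so is $G=\operatorname{smin}_T(\psi_1,\dots,\psi_l)$. Its gradient is a convex combination of the $\nabla\psi_e$, and the blocks of its Hessian satisfy

$$\|\nabla^2_{ij}G\|\le\max_e\|\nabla^2_{ij}\psi_e\|+\frac{C_l}{T}\,\max_e\|\nabla_i\psi_e\|\,\max_e\|\nabla_j\psi_e\|,\tag{2.3}$$

where $C_l$ depends only on $l$. We will also use the fact that a locally convex function on a convex set is convex.

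## 3 Convergence Analysis

### 3.1 One iteration

Fix $k$, and write $\mathbf z^i=\mathbf x^{k,i}$ and $d=\Delta_k-\Delta_{k+1}$. A *run* is a set of consecutive blocks $J=\{a+1,\dots,b\}$ with $0\le a<b\le p$. Its *endpoints* are $\mathbf z^a$ and $\mathbf z^b$.

Let $Q_J$ be the set of points that agree with $\mathbf z^a$ outside $J$ and whose $i$-th block lies in $S_i$ for $i\in J$. This is a convex subset of $\operatorname{dom}H$ containing $\mathbf z^a,\dots,\mathbf z^b$. Let $\Gamma_J$ be the sum of $L_{ij}R_iR_j$ over $i<j$ in $J$.

The next lemma bounds the gain from moving all the blocks of a run at once.

**Lemma 3.1.** *Let $1\le s\le t\le M$ be integers, and let $J$ be a run with $|J|\le N_M(s,t)$. Then for either endpoint $\mathbf z$ of $J$, every $\mathbf y\in Q_J$ and every $\varepsilon\in(0,1]$,*

$$H(\mathbf z)-H\big(\mathbf z+\varepsilon^{t-s}(\mathbf y-\mathbf z)\big)\le\varepsilon^t\big[(2|J|-1)\,d\,\varepsilon^{-M}+\Gamma_J\big].\tag{3.1}$$

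*Proof.* We use induction on $|J|$, for all pairs $(s,t)$ simultaneously. If $|J|=1$, then $\mathbf z^b$ minimizes $H$ over $Q_J$. The left-hand side is therefore at most $d\le\varepsilon^{t-M}d$.

Let $|J|\ge2$, which forces $s+t\le M$. By (2.2) we can split $J$, at some $c$ with $a<c<b$, into runs $J'$ and $J''$ such that $J'$ has endpoints $\mathbf z$ and $\mathbf z^c$, and

$$|J'|\le N_M(t,s+t),\qquad |J''|\le N_M(s,s+t).$$

Put $\mathbf w=\mathbf z+\varepsilon^{t-s}(\mathbf y-\mathbf z)\in Q_J$. Write $\varepsilon^s(\mathbf w-\mathbf z^c)=\mathbf u+\mathbf v$, with $\mathbf u$ supported on $J'$ and $\mathbf v$ on $J''$. Since $\mathbf z$ and $\mathbf z^c$ agree on $J''$,

$$\mathbf u=\varepsilon^s(\mathbf y'-\mathbf z^c),\qquad \mathbf v=\varepsilon^t(\mathbf y''-\mathbf z^c),$$

where $\mathbf y'\in Q_{J'}$ agrees with $\mathbf w$ on $J'$, and $\mathbf y''\in Q_{J''}$ agrees with $\mathbf y$ on $J''$.

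The point $\mathbf z^c$ is an endpoint of both runs. The induction hypothesis, for the pairs $(t,s+t)$ and $(s,s+t)$ respectively, gives

$$\begin{aligned}H(\mathbf z^c)-H(\mathbf z^c+\mathbf u)&\le\varepsilon^{s+t}\big[(2|J'|-1)d\varepsilon^{-M}+\Gamma_{J'}\big],\\ H(\mathbf z^c)-H(\mathbf z^c+\mathbf v)&\le\varepsilon^{s+t}\big[(2|J''|-1)d\varepsilon^{-M}+\Gamma_{J''}\big].\end{aligned}$$

Since $\|\mathbf u_i\|\le\varepsilon^sR_i$ and $\|\mathbf v_j\|\le\varepsilon^tR_j$, Lemma 2.1 yields

$$H(\mathbf z^c)-H(\mathbf z^c+\mathbf u+\mathbf v)\le\varepsilon^{s+t}\big[(2|J|-2)d\varepsilon^{-M}+\Gamma_J\big].$$

By convexity, the left-hand side is at least $\varepsilon^s(H(\mathbf z^c)-H(\mathbf w))$. Dividing by $\varepsilon^s$ and adding $H(\mathbf z)-H(\mathbf z^c)\le d\le\varepsilon^{t-M}d$ proves (3.1). □

Take $s=t=1$, $M=m+1$, $J=\{1,\dots,p\}$, $\mathbf z=\mathbf x^k$ and $\mathbf y=\mathbf x^*$. This choice is allowed by (1.2) and Lemma 2.2, and it gives

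$$\Delta_k\le(2p-1)\,\varepsilon^{-m}(\Delta_k-\Delta_{k+1})+\varepsilon\Gamma\qquad\text{for all }\varepsilon\in(0,1].\tag{3.2}$$

### 3.2 The rate of convergence

We first remove the dependence on the initial error.

**Lemma 3.2.** $\Delta_1\le2\Gamma$.

*Proof.* Let $\mathbf u=\mathbf x^*-\mathbf x^1$. The point $\mathbf x^{0,i}$ is optimal in block $i$, and it differs from $\mathbf x^1$ only in blocks $j>i$. Lemma 2.1 therefore gives

$$H(\mathbf x^1+\mathbf u^{[i]})-H(\mathbf x^1)\ge-\sum_{j>i}L_{ij}R_iR_j.$$

Substituting into (2.1), we obtain $-\Delta_1\ge-2\Gamma$. □

**Theorem 3.1** (rate of convergence under bounded coupling)**.** *Under [A]–[D], every sequence generated by the AM method satisfies*

$$H(\mathbf x^k)-H^*\le\frac{16\,\Gamma}{k^{1/m}}\qquad\text{for all }k\ge1,$$

*where $m$ is given by (1.2).*

*Proof.* It suffices to consider indices with $\Delta_k>0$, in which case $\Gamma>0$. By Lemma 3.2, $a_k=\Delta_k/(2\Gamma)\le1$ for $k\ge1$. Choosing $\varepsilon=a_k$ in (3.2) gives $a_k-a_{k+1}\ge a_k^{m+1}/(4p)$. Since $a\mapsto a^{-m}$ is convex,

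$$a_{k+1}^{-m}-a_k^{-m}\ge m\,a_k^{-m-1}(a_k-a_{k+1})\ge\frac m{4p}\ge8^{-m}.$$

The last inequality follows from $p\le\Phi(m+1)\le1+m(m+1)/2$. As $a_1^{-m}\ge1$, we conclude that $a_k^{-m}\ge8^{-m}k$. □

**Remark 3.1.** For $p=2$ the estimate is $16L_{12}R_1R_2/k$, so the $O(1/k)$ rate of [1] persists when $L_1=L_2=\infty$. The two estimates are complementary, since either of $L_{12}$ and $\min\{L_1,L_2\}$ can be much smaller than the other.

## 4 Tightness of the Exponent

In this section we construct a problem on which the AM method walks along the edges of a product of simplices. The error is of order $\varepsilon$, while each block update gains only $O(\varepsilon^{m+1})$. The path is an unrolled version of the cycle in Powell's nonconvex example [12].

The idea is as follows. We start from a nonsmooth function that is constant along the path. A kink between two terms that have slopes $\varepsilon^s$ and $\varepsilon^t$ in different blocks can be rounded with bounded coupling at height $\varepsilon^{s+t}$. The rounding lets a block update gain that amount. We remove this gain using terms of slope $\varepsilon^{s+t}$, which create new kinks of types $(s,s+t)$ and $(t,s+t)$. This is again the recursion (2.2), and the inequality $\Phi(m)<p$ provides enough blocks to carry it out.

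Throughout the section, $\delta=\varepsilon^{m+1}$, and $\varepsilon>0$ is smaller than a threshold depending only on $p$. The constants in $O(\cdot)$ depend only on $p$. In particular, they do not depend on the dimension.

### 4.1 The feasible set and the path

Fix $K\ge1$ and put $n=Kp$. The coordinates of $\mathbf x$ are $\xi_j$, $1-p\le j\le n$, with unit vectors $\mathbf e_j$. Block $i$ consists of the $K+1$ coordinates with $j\equiv i\pmod p$. Block indices, including subscripts of $\nabla$, are read modulo $p$.

Let $X$ be the set on which all coordinates are nonnegative and the coordinates of each block sum to at most one. For $0\le k\le n$, let $\mathbf v^k\in X$ have $\xi_j=1$ for $k-p<j\le k$, and $\xi_j=0$ otherwise. Thus $\mathbf v^{k-1}$ and $\mathbf v^k$ differ only in block $k$. Put

$$P=\operatorname{conv}\{\mathbf v^0,\dots,\mathbf v^n\},\qquad \eta=\frac1{20p},\qquad \Omega=\{\mathbf x\in X:\operatorname{dist}(\mathbf x,P)<\eta\}.$$

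The set $\Omega$ is convex. Topological terms below are relative to $X$.

For $r\in\mathbb Z$, define

$$w_r(\mathbf x)=1-\sum_{j\equiv r\ (\mathrm{mod}\ 2p)}\xi_j^2 .$$

This function is concave and depends only on block $r$. On $X$ it satisfies $0\le1-\max_j\xi_j\le w_r\le1$ and $\|\nabla w_r\|\le2$. Moreover,

$$w_r(\mathbf v^k)=\begin{cases}0,&k\in[r,r+p)\pmod{2p},\\1,&\text{otherwise.}\end{cases}\tag{4.1}$$

### 4.2 Families and their windows

Write $N=N_m$, and set $N(s,t)=\frac12$ when $t>m$. With this convention,

$$N(s,t)=N(s,s+t)+N(t,s+t)\qquad\text{for all }1\le s\le t\le m.$$

A *family* is one of the following lists of functions.

- The *root family* $\{\varepsilon w_1,\dots,\varepsilon w_{2p}\}$. Its type is $(1,1)$, and we call block $1$ its leading block.
- For $r\in\mathbb Z$ and integers $1\le s<t\le m$ with $2N(s,t)\le p$, the list
$$\mathcal F(r;s,t)=\big\{\varepsilon^sw_r,\ \ \varepsilon^sw_{r+p},\ \ \varepsilon^tw_{r+p-N(s,t)},\ \ \varepsilon^tw_{r+p+N(s,t)}\big\}.$$
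Its type is $(s,t)$, and its leading block is $r$.

In a family of type $(s,t)$, with $q=s+t$, the *window* of a member $\varepsilon^aw_\rho$ is the interval

$$[\rho+N(a,q),\ \rho+p-N(a,q))\pmod{2p}.$$

**Lemma 4.1.** *Consider a family of type $(s,t)$, and let $q=s+t$.*

*(i) Every integer lies in the window of some member. In particular, the minimum of the members vanishes at every $\mathbf v^k$.*

*(ii) If $q\le m$, then $\mathcal F(\rho;a,q)$ is a family for each member $\varepsilon^aw_\rho$.*

*Proof.* For the root family, $2N(1,2)=N(1,1)=\Phi(m)\le p-1$. This gives (ii). It also shows that the windows, which are all the integer translates of one half-open interval, have length at least one. So they cover the integers.

For $\mathcal F(r;s,t)$ we may assume $r=0$. Put $\alpha=N(s,q)$, $\beta=N(t,q)$ and $\nu=\alpha+\beta=N(s,t)$. Since $\alpha,\beta\le\nu\le p/2$, (ii) holds. The four windows are

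$$[\alpha,p-\alpha),\quad[p+\alpha,2p-\alpha),\quad[p-\alpha,2p-\nu-\beta),\quad[p+\nu+\beta,2p+\alpha).$$

Since $2\nu\le p$, the third contains $[p-\alpha,p+\alpha)$ and the fourth contains $[2p-\alpha,2p+\alpha)$. Together they cover a full period.

The last assertion of (i) follows from (4.1). □

### 4.3 Smoothing with bounded coupling

The next lemma is the main step. Property (d) is the one that a direct smoothing of the minimum would fail to provide.

**Lemma 4.2.** *Consider a family of type $(s,t)$. Let $\mu$ be the minimum of its members, and let $T=\varepsilon^{\min\{s+t,\,m+1\}}$. There is a smooth concave function $G$ on $\Omega$ such that:*

*(a) $G=\mu+O(T)$;*

*(b) $\nabla_iG=O(\varepsilon^s)$ for the leading block, and $\nabla_iG=O(\varepsilon^t)$ for the other blocks;*

*(c) $\nabla^2_{ij}G=O(1)$ for distinct blocks $i,j$;*

*(d) $\nabla_kG(\mathbf v^k)=O(\delta)$ for $0\le k\le n$.*

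*Proof.* Each member of the family satisfies (b) and (c). At most one of two distinct blocks is leading, and $\varepsilon^{s+t}\le T$. Hence, by (2.3), applying $\operatorname{smin}_T$ to at most $2p$ functions preserves (b) and (c). We argue by downward induction on $q=s+t$.

**Case 1: $q>m$.** Here $T=\delta$. Define

$$G=\operatorname{smin}_\delta\big(\varepsilon^aw_\rho+2\delta\,w_{\rho+1}\big),$$

with one argument for each member $\varepsilon^aw_\rho$. This function is concave and satisfies (a). Each argument satisfies (b) and (c), since $\delta\le\varepsilon^t$, and hence so does $G$.

At $\mathbf v^k$ all the arguments are nonnegative. If $k$ lies in the window of $\varepsilon^aw_\rho$, then $k\in[\rho+1,\rho+p-1]$ modulo $2p$, and that argument vanishes by (4.1). So the smallest argument is zero.

Now consider an argument with $\rho\equiv k\pmod p$. If $k\equiv\rho\pmod{2p}$, then $w_{\rho+1}(\mathbf v^k)=1$. Otherwise $w_\rho(\mathbf v^k)=1$, and $\varepsilon^a\ge\varepsilon^m\ge2\delta$. In both cases the argument is at least $2\delta$ at $\mathbf v^k$, so it can be deleted near that point. The remaining arguments depend on block $k$ at most through the terms $2\delta w_{\rho+1}$. This proves (d).

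**Case 2: $q\le m$.** Here $T=\varepsilon^q$. For each member $e=\varepsilon^aw_\rho$, let $\mu_e$ be the minimum of the family $\mathcal F(\rho;a,q)$, and let $G_e$ be the function that the induction hypothesis provides for that family. Since $\min\{a+q,m+1\}\ge q+1$,

$$G_e=\mu_e+O(\varepsilon T),\qquad 0\le\mu_e\le T,\qquad \mu_e(\mathbf v^k)=0\ \text{ for all }k.\tag{4.2}$$

Define the smooth concave functions

$$W=7\sum_eG_e,\qquad V=\operatorname{smin}_T(\text{the members})+2T.$$

Then $\mu+\frac32T\le V\le\mu+2T$.

We claim that

$$W>5T\quad\text{at every point of }\Omega\text{ where }\mu>T.\tag{4.3}$$

For $e=\varepsilon^aw_\rho$, put

$$h_e=\min\{w_{\rho+p},\ w_{\rho+p-N(a,q)},\ w_{\rho+p+N(a,q)}\}\in[0,1].$$

By (4.1), $h_e(\mathbf v^k)=1$ when $k$ lies in the window of $e$. By Lemma 4.1(i), the concave function $h=\sum_eh_e$ is at least $1$ at every $\mathbf v^k$, and therefore on $P$. It is $4p$-Lipschitz on $X$, so $h\ge\frac45$ on $\Omega$.

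Where $\mu>T$ we have $\varepsilon^aw_\rho>T$. Together with $\varepsilon^a\ge T$, this gives $\mu_e\ge Th_e$. Thus $W\ge\frac{28}5T-O(\varepsilon T)$ by (4.2), which proves (4.3).

Now set

$$G=\begin{cases}\operatorname{smin}_T(W,V)&\text{on }\{\mu<2T\},\\ V&\text{on }\{\mu>T\}.\end{cases}$$

These two open sets cover $\Omega$. On their intersection $V<4T<W-T$, so the two definitions agree. Hence $G$ is smooth and locally concave on the convex set $\Omega$, and so it is concave.

On $\{\mu<2T\}$ both $W$ and $V$ are $O(T)$, and elsewhere $G=V$. This gives (a).

For $e=\varepsilon^aw_\rho$, the gradient of $G_e$ is $O(\varepsilon^a)$ in block $\rho$ and $O(\varepsilon^q)$ in the other blocks. So $W$ satisfies (b), and it satisfies (c) by induction. The observation at the start of the proof gives (b) and (c) for $V$, and then for $G$.

Finally, at $\mathbf v^k$ we have $\mu=0$, $V\ge\frac32T$ and $W=O(\varepsilon T)$. Hence $G=W$ near $\mathbf v^k$, and (d) follows by induction. □

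Let $D$ be the function obtained for the root family. It is concave on $\Omega$, and for some $C=C(p)\ge1$,

$$D=\varepsilon\min_rw_r+O(\varepsilon^2),\qquad \nabla D=O(\varepsilon),\qquad \nabla^2_{ij}D=O(1)\ \ (i\ne j),\qquad \|\nabla_kD(\mathbf v^k)\|\le C\delta.\tag{4.4}$$

### 4.4 A drift along the path

To make $\mathbf v^k$ an exact block minimizer, we add a small term that decreases along the path. It is needed only on the open set

$$U=\{\mathbf x\in\Omega:\max_j\xi_j>1-\eta\}.$$

**Lemma 4.3.** *There is a smooth, locally convex function $\tau$ on $U$ such that $|\tau|\le n+O(1)$, $\nabla\tau=O(1)$, $\nabla^2\tau=O(1)$, and $\nabla_k\tau(\mathbf v^k)=-\frac12\mathbf e_k$ for $0\le k\le n$.*

*Proof.* Put $\xi_j=0$ for indices out of range. For $l\in\mathbb Z$, define the affine functions

$$b_l=\xi_{l-p+1}+\dots+\xi_{l-1},\qquad \pi_l=-l+40p\,b_l-\tfrac12\xi_l,$$

and set

$$\tau(\mathbf x)=\operatorname{smax}_{1/4}\big\{\pi_l(\mathbf x):b_l(\mathbf x)\ge\tfrac12\big\}.$$

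Let $\mathbf x\in U$, with $\xi_j>1-\eta$. If $|i-j|\ge p$, then $\xi_i+\xi_j\le1$ on $P$, so $\xi_i<3\eta$ at $\mathbf x$. Hence $b_l(\mathbf x)<\frac14$ whenever $|l-j|\ge2p$.

We also have $b_{j+1}(\mathbf x)>1-\eta$ and $\pi_{j+1}(\mathbf x)\ge-j+40p-4$. On the other hand, every $l$ with $\frac14\le b_l(\mathbf x)\le\frac34$ satisfies $\pi_l(\mathbf x)\le-j+32p$. Such arguments can therefore be deleted throughout a neighborhood of $\mathbf x$.

It follows that, near $\mathbf x$, $\tau$ is the smoothed maximum of the fixed list of affine functions $\pi_l$ with $b_l(\mathbf x)>\frac34$. This list is nonempty, and all its indices satisfy $|l-j|<2p$. This proves smoothness, local convexity and the three bounds.

At $\mathbf v^k$ we have $b_k=b_{k+1}=p-1$ and $\pi_{k+1}=\pi_k-\frac12$. Every other $l$ with $b_l\ge\frac12$ has $b_l\le p-2$ and $l>k-2p$, so $\pi_l<\pi_k-1$. Thus $\tau=\pi_k$ near $\mathbf v^k$. Since $b_k$ does not involve block $k$, the last assertion follows. □

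### 4.5 The lower bound

**Theorem 4.1** (tightness of the rate)**.** *For every $p\ge2$ there is $c_p>0$ with the following property. For every $K\ge1$ there is a problem satisfying [A]–[D], with $f$ convex, each $g_i$ the indicator of a simplex in $\mathbb R^{K+1}$, $L_{ij}=1$ and $R_i\le\sqrt2$, on which the first $K$ iterations of the AM method are uniquely determined and*

$$H(\mathbf x^K)-H^*\ge\frac{c_p}{K^{1/m}}.$$

*Proof.* Let $\varepsilon=cK^{-1/m}$ and $\sigma=\eta\varepsilon/20$. Since $n\delta=pc^m\varepsilon$, we can choose $c=c(p)>0$ so small that all the preceding estimates apply and $3Cn\delta\le\sigma/2$. Define

$$F=3C\delta\,\tau-D\ \text{ on }U,\qquad B=-3\sigma+\frac{20\sigma}{\eta^2}\operatorname{dist}(\cdot,P)^2\ \text{ on }X.$$

The function $F$ is locally convex. The function $B$ is convex, and its gradient is $O(\varepsilon)$-Lipschitz. By (4.4) and Lemma 4.3, after decreasing $c$ if necessary,

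$$\big|F+\varepsilon\min_rw_r\big|<\sigma\quad\text{on }U.\tag{4.5}$$

*The objective.* Let $U'\subset U$ be the closed set of points of $X$ with $\max_j\xi_j\ge1-\eta/2$ and $\operatorname{dist}(\mathbf x,P)\le\eta/2$. At a point of $U\setminus U'$ there are two possibilities.

- If $\max_j\xi_j<1-\eta/2$, then $\varepsilon\min_rw_r>10\sigma$. So $F<-9\sigma$, while $B\ge-3\sigma$.
- If $\operatorname{dist}(\mathbf x,P)>\eta/2$, then $F<\sigma$ and $B>2\sigma$.

In both cases $F<B-\sigma$. Therefore

$$f=\begin{cases}\operatorname{smax}_\sigma(F,B)&\text{on }U,\\ B&\text{on }X\setminus U'\end{cases}$$

is well defined, continuously differentiable and locally convex on $X$. Hence it is convex. Let the $g_i$ be the indicators of the factors of $X$.

*The coupling constants.* On $U$ we have $\nabla_if=\lambda\nabla_iF+(1-\lambda)\nabla_iB$, where $\lambda\in[0,1]$ is an $O(1/\sigma)$-Lipschitz function of $(F,B)$. Since $\nabla F$ and $\nabla B$ are $O(\varepsilon)$, the weight $\lambda$ is locally $O(1)$-Lipschitz in $\mathbf x$. Also, $\nabla^2_{ij}F=O(1)$ for $i\neq j$.

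Thus $\nabla_if$ is locally $O(1)$-Lipschitz in each block $j\ne i$, both on $U$ and on $X\setminus U'$. As $X$ is convex, [C] holds with constants $O(1)$.

*The iterates.* At $\mathbf v^k$ we have $B=-3\sigma$, and $F>-\sigma$ by (4.5). So $f=F$ near $\mathbf v^k$. Block $k$ of $\mathbf v^k$ is the vertex $\mathbf e_k$ of its simplex. For any other vertex $\mathbf e$ of that simplex, including the origin,

$$\langle\nabla_kf(\mathbf v^k),\mathbf e-\mathbf e_k\rangle\ge\tfrac32C\delta-\sqrt2\,C\delta>0.$$

By convexity, $\mathbf v^k$ is the unique minimizer of $H$ over the points that agree with it outside block $k$. Starting from $\mathbf x^0=\mathbf v^0$, the method therefore visits $\mathbf v^1,\mathbf v^2,\dots$, and $\mathbf x^K=\mathbf v^n$. In particular, $H(\mathbf x^K)>-\sigma$.

*The error.* The point $\frac12(\mathbf v^0+\mathbf v^p)$ lies in $P$ but not in $U$, so its value is $-3\sigma$. Hence

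$$H(\mathbf x^K)-H^*>2\sigma=\frac{\eta c}{10}\,K^{-1/m}.$$

Dividing $f$ by a constant depending only on $p$ makes [C] hold with $L_{ij}=1$, and does not change the iterates. □

**Remark 4.1.** In Theorem 4.1 we have $\Gamma\le p^2$. Theorems 3.1 and 4.1 therefore show that the supremum of $\Delta_k/\Gamma$ over the class [A]–[D] is of exact order $k^{-1/m}$ for each fixed $p$. The dimension of the hard problem grows with $k$, and we have not tried to optimize $c_p$.

**Remark 4.2.** The function $f$ of Theorem 4.1 has a Lipschitz gradient on $X$, with a constant that depends on $K$. So even for smooth convex $f$, the Lipschitz constants in the $O(1/k)$ estimate of [8] cannot be replaced by coupling constants when $p\ge3$.

## 5 Recovering the $O(1/k)$ Rate via Under-Relaxation or Randomization

The slow rate requires both full steps and the cyclic order. To show this, we consider two variants, each making $p$ block updates per iteration.

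> **Under-Relaxed AM.** Fix $\omega\in(0,1)$ and visit the blocks cyclically. Replace the current point $\mathbf x$ by $(1-\omega)\mathbf x+\omega\hat{\mathbf x}$, where $\hat{\mathbf x}$ is the result of exact minimization in the current block.
>
> **Randomized AM.** At each update, minimize exactly in a block chosen uniformly and independently at random.

Put $E=\max\{\Delta_0,2\Gamma\}$, which we may assume to be positive. For $\mathbf x\in S$, let $I_i(\mathbf x)$ be the decrease in $H$ obtained from $\mathbf x$ by exact minimization in block $i$.

**Lemma 5.1.** *For every $\mathbf x\in S$,*

$$\sum_{i=1}^pI_i(\mathbf x)\ge\frac{(H(\mathbf x)-H^*)^2}{2E}.$$

*Proof.* Let $\Delta=H(\mathbf x)-H^*$ and $\theta=\Delta/E\in[0,1]$. Apply (2.1) with $\mathbf u=\theta(\mathbf x^*-\mathbf x)$. By convexity,

$$\sum_iI_i(\mathbf x)\ge\theta\Delta-\theta^2\Gamma\ge\frac{\Delta^2}{2E}.\qquad\square$$

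**Theorem 5.1.** *Assume [A]–[D], and let $k\ge1$.*

*(i) The randomized method satisfies $\mathbb E\,H(\mathbf x^k)-H^*\le2E/k$.*

*(ii) The under-relaxed method satisfies*

$$H(\mathbf x^k)-H^*\le\frac{2(p+1/\omega)}{(1-\omega)^{p-1}}\cdot\frac Ek .$$

*In particular, the bound is at most $4epE/k$ for $\omega=1/p$.*

*Proof.* We use the standard fact that a nonnegative sequence with $a_l-a_{l+1}\ge\gamma a_l^2$ satisfies $a_l\le1/(\gamma l)$. It holds because $1/a_l$ increases by at least $\gamma$ at each step.

(i) By Lemma 5.1 and Jensen's inequality, the expected errors after successive block updates satisfy this recurrence with $\gamma=1/(2pE)$. Take $l=kp$.

(ii) Consider one update $\mathbf x'=(1-\omega)\mathbf x+\omega\hat{\mathbf x}$ in block $j$. By convexity, its decrease $d_j=H(\mathbf x)-H(\mathbf x')$ is at least $\omega I_j(\mathbf x)$.

For $i\ne j$, let $\mathbf x+\mathbf u$ be the result of exact minimization in block $i$. The point

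$$\mathbf x'+(1-\omega)\mathbf u=(1-\omega)(\mathbf x+\mathbf u)+\omega\hat{\mathbf x}$$

differs from $\mathbf x'$ only in block $i$, and its value is at most $H(\mathbf x)-(1-\omega)I_i(\mathbf x)$. Hence

$$I_i(\mathbf x')\ge(1-\omega)I_i(\mathbf x)-d_j.\tag{5.1}$$

Let $d=\sum_jd_j=\Delta_k-\Delta_{k+1}$. Applying (5.1) to the updates that precede block $i$ gives

$$\frac{d_i}\omega\ge I_i(\mathbf x^{k,i-1})\ge(1-\omega)^{p-1}I_i(\mathbf x^k)-d.$$

Summing over $i$ and using Lemma 5.1, we obtain

$$\Big(p+\frac1\omega\Big)(\Delta_k-\Delta_{k+1})\ge(1-\omega)^{p-1}\frac{\Delta_k^2}{2E},$$

and the result follows. □

**Remark 5.1.** By (5.1), a partial step preserves a fixed fraction of the gain available in every other block, up to the decrease that the step itself achieves. At $\omega=1$ this inequality says nothing. For $p\ge3$, the guaranteed exponent accordingly drops from $1$, for every $\omega<1$, to exactly $1/m(p)$ at $\omega=1$.
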